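# Exact Optimality of Gittins Indices near a Stable Non-Degenerate Equilibrium: Single-Activation Restless Bandits and Energy-Efficient Server Farms

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study large restless bandit problems in which the processes are activated one at a time, at a Poisson rate proportional to the system size $h$. Job assignment in a server farm has this form. We assume that the Whittle relaxation is non-degenerate and locally stable, and we rank states by the Gittins indices of their reduced costs, assumed distinct. For large $h$ and any discount rate between $e^{-ch}$ and a small constant, we prove that this ranking gives the only optimal action at every configuration within distance $ch$ of the fluid optimum. Under an additional attraction condition, its average cost is within $e^{-ch}$ of the true optimum, although the relaxation can be off by a constant. For server farms with one job class and exponential job sizes, we verify all these conditions for generic convex power curves at all but finitely many loads below capacity. The optimal ranking can differ from Whittle's, which loses energy efficiency of order $1/h$ in an explicit farm.

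**Index Terms—** Restless bandit; job assignment; Gittins index; exact optimality.

## I. Introduction

Large data centers contain servers of several generations, with different speeds and power curves. The dispatcher that assigns jobs to these servers therefore has a direct effect on the energy spent per job. Its decisions form a Markov decision process that is too large to solve numerically at realistic scales.

Fu, Wang, Wang and Zukerman [1], building on [2], [3], treated this problem as a *restless multi-armed bandit problem* (RMABP) [4]. The general RMABP is PSPACE-hard [5], so they sought a scalable policy with an asymptotic guarantee in the sense of [6]. Their policy, *Multiple Power Modes with Priorities* (MPMP), ranks servers by indices of Whittle's type. For exponential job sizes, a unimodality condition on the power curves, and either one job class or heavy traffic, they showed that MPMP approaches optimality as the scaling parameter $h$ grows. They also gave an exponential bound on the probability that the system is far from its limit point, and interpreted it as an exponentially small performance deviation.

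This leaves two questions. What is the optimal policy of a large but finite farm? Is any simple policy exponentially close to it in energy efficiency?

The answers depend on a feature of the scaling in [1]. The usual asymptotic theory activates a fixed fraction of the processes at once. A dispatcher activates one server at a time, at a rate proportional to $h$. Servers that the relaxation would refill immediately must therefore wait for a job. They form a queue whose cost the relaxation ignores. The order in which this queue is served has no effect in the fluid limit, but it decides which policy is optimal.

Our contributions are the following.

- We introduce a priority policy, *Gittins Indices on Reduced Costs* (GIRC), for finite-state RMABPs with this scaling. It is obtained from one linear program and the classical Gittins indices [7] of that program's reduced costs. Whittle indexability is not needed.

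- Suppose that the relaxation is non-degenerate and locally stable, and that the indices are distinct. For large $h$ and discount rates between $e^{-ch}$ and a small constant, we prove that GIRC takes the unique optimal action throughout a neighborhood of the fluid optimum of radius proportional to $h$ (Theorem 1). No global attractor is assumed.

- With an additional attraction condition, we prove that the average cost of GIRC is exponentially close to the optimum of the finite system. We also compute the constant by which that optimum exceeds the relaxation (Theorem 2).

- For farms with one job class and exponential job sizes, we verify non-degeneracy, stability and attraction at every *regular* load (Definition 1). With distinct indices, GIRC then maximizes energy efficiency up to an exponentially small error (Theorem 3). In an example satisfying the assumptions of [1], MPMP falls short of the optimum by $(7/30+o(1))/h$.

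Section II reviews related work. Sections III and IV give the model and the objectives. Section V introduces the relaxation and our conditions, and Section VI defines GIRC. Section VII states the optimality results, Section VIII works out the example, and Section IX concludes. The proofs are in the appendices.

## II. Other Related Work

When a fixed fraction of the processes is activated, Weber and Weiss [6] proved that the Whittle index policy is asymptotically optimal under a global attractor condition. Verloop [8] extended this to a class of priority policies. Gast, Gaujal and Yan [9], [10] obtained exponential rates for non-degenerate problems. Hong *et al.* [11] obtained such rates with local stability in place of the global attractor. Our Conditions 1 and 2 are the counterparts of their assumptions. Recent work on weakly coupled processes includes [12], [13], and [14] is a survey.

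The exponential rates in [9]–[11] come from showing that the relaxation is itself exponentially tight. The order among the states that the relaxation always activates is then immaterial. Neither property holds under our scaling. Yan, Wang and Ying [15] go beyond the relaxation for degenerate finite-horizon problems, with a polynomial rate. Indices computed at the optimal Lagrange multiplier were studied by Brown and Smith [16]. In our relaxation, the Lagrangian advantage of an activation is zero in all the states that have to be ranked.

For dispatching to server pools with concave utilities, Goldsztajn, Borst and van Leeuwaarden [17] proved that a greedy policy is asymptotically optimal. They also showed that it need not be optimal in a finite system.

The closest precedents concern multiclass queues. James, Glazebrook and Lin [18] proved that a rule of $c\mu$ type is asymptotically optimal as abandonment rates tend to zero. Larrañaga, Ayesta and Verloop [19] showed that, in an underloaded two-class fluid model with abandonment, such a rule is optimal near the origin while a different index applies far from it. Iravani and Kolfal [20] gave conditions for the $c\mu$ rule to be optimal with a finite population. To our knowledge, the optimal actions of a large finite system with general restless processes have not previously been identified under this scaling.

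We borrow several classical ideas. The waiting processes form a queue of Klimov's type [21], and the quadratic function in Lemma 3 comes from the analysis of that queue in [22]. Lemma 1(c) uses the retirement argument of [23]. The smoothing step in Lemma 5 is a quantitative Choquet–Deny argument, and (11) is a dissipativity inequality of the kind used in turnpike theory. The main new steps are Lemmas 4 and 5, which control the effect of restlessness on the comparison between two actions.

## III. Model

Write $[N]=\{1,\dots,N\}$, and let $\|\cdot\|$ be the $\ell_1$ norm. Counts and flows are row vectors, and functions of a state are column vectors.

### A. Bandit processes

There are $I$ clusters. Cluster $i$ contains $hM_i$ identical processes with finite state set $\mathcal S_i$, where $h$ and $M_i$ are positive integers. Let $\mathcal S$ be the disjoint union of the $\mathcal S_i$. A process in state $s$ incurs cost at rate $\varepsilon(s)$. It jumps to $u\ne s$ at rate $q(s,u)$, independently of the others. Let $Q$ be the corresponding generator.

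Decision epochs form a Poisson process of rate $\lambda h$. At each epoch exactly one process is *activated*. If its state is $s$, a cost $\chi(s)$ is paid and it moves at once to $u$ with probability $P(s,u)$. Processes never change cluster, and $M_i,\lambda,Q,P,\varepsilon,\chi$ do not depend on $h$. Idling can be modeled by a cluster with one state.

A *configuration* $X=(X_s)_{s\in\mathcal S}$ counts the processes in each state. An *action* at $X$ is a state $b$ with $X_b\ge1$. For $s,u$ in the same cluster, let $X^{su}$ result from moving one process from $s$ to $u$, and put $\Delta_{su}G(X)=G(X^{su})-G(X)$. The generator under action $b$ is
$$\mathcal L^bG=\sum_{s\ne u}X_s\,q(s,u)\Delta_{su}G+\lambda h\,T_bG,\qquad T_b=\sum_uP(b,u)\Delta_{bu}.\tag{1}$$

### B. Server farms

We use the farm of [1] with one job class and exponential job sizes of unit mean. A server in cluster $i$ holds $n\in\{0,\dots,C_i\}$ jobs. It completes jobs at rate $\mu_i(n)$ and consumes power $\varepsilon_i(n)$. We assume
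$$0=\mu_i(0)<\mu_i(1)\le\dots\le\mu_i(C_i),\qquad\varepsilon_i(0)\ge0,\qquad\varepsilon_i(n)>0\ \text{ for }n\ge1.$$

The states are the pairs $(i,n)$, and the decision epochs are job arrivals. Activating a server gives it the arriving job. Activating a full server leaves its state unchanged and rejects the job.

## IV. Optimization Problem

A policy may use the whole past and may randomize. It is *stationary* if its action is a deterministic function of the current configuration. Let $b(t)$ be the action that would be taken at time $t$. We consider the discounted cost
$$\mathbb E\int_0^\infty e^{-\alpha t}\big(X(t)\varepsilon+\lambda h\chi(b(t))\big)\,dt$$
and the average cost
$$\mathfrak J^\phi=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(X(t)\varepsilon+\lambda h\chi(b(t))\big)\,dt.\tag{2}$$

For a farm, let $\mathfrak L^\phi$ and $\mathfrak E^\phi$ be the long-run throughput and power consumption. A policy is *admissible* if these limits exist and it rejects a job only when all servers are full. As in [1], the objective is to maximize the *energy efficiency* $\mathfrak L^\phi/\mathfrak E^\phi$ over admissible policies.

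## V. Whittle Relaxation and Reduced Costs

### A. Relaxation

Let $hx_s$ be the mean number of processes in state $s$, and let $hy_s$ be the rate of activations there. Keeping only the balance equations gives
$$\mathfrak J_0=\min_{x,y\ge0}\Big\{x\varepsilon+y\chi:\ xQ+yP-y=0,\ \sum_{s\in\mathcal S_i}x_s=M_i\ (i\in[I]),\ \sum_sy_s=\lambda\Big\}.\tag{3}$$
Let $(x^*,y^*)$ be optimal. We call $hx^*$ the *fluid optimum*.

An optimal dual solution consists of a function $f$ on $\mathcal S$ and numbers $g_i,\nu$ with $\sum_iM_ig_i+\lambda\nu=\mathfrak J_0$. Its *reduced costs* are
$$\delta(s)=\varepsilon(s)+Qf(s)-g_i\ge0,\qquad\kappa(s)=\chi(s)+Pf(s)-f(s)-\nu\ge0,\qquad s\in\mathcal S_i.\tag{4}$$
By (1),
$$X\varepsilon+\lambda h\chi(b)+\mathcal L^b(Xf)=h\mathfrak J_0+X\delta+\lambda h\kappa(b).\tag{5}$$
Hence $\mathfrak J^\phi-h\mathfrak J_0$ is the long-run average of $X\delta+\lambda h\kappa(b)$.

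### B. Non-degeneracy and local stability

**Condition 1 (non-degeneracy).** There are optimal primal and dual solutions, a partition $\mathcal S=\mathcal A\cup\mathcal B$, and a state $s^*\in\mathcal B$ such that:

- (a) $\delta>0$ on $\mathcal A$, and $\delta=0$ on $\mathcal B$;
- (b) $\kappa=0$ on $\mathcal A\cup\{s^*\}$, and $\kappa>0$ elsewhere;
- (c) $x^*_{s^*}>0$ and $y^*_{s^*}>0$;
- (d) the Markov chain with kernel $P$ reaches $\mathcal B$ from every state of $\mathcal A$.

By complementary slackness, $x^*$ is supported on $\mathcal B$ and $y^*$ on $\mathcal A\cup\{s^*\}$. Thus the relaxation activates a process as soon as it enters $\mathcal A$, and spends the remaining activations on the *marginal state* $s^*$.

For the chain $P$ started at $s$, let $w(s)$ be the mean number of steps to reach $\mathcal B$, and let $R(s)\in\mathbb R^{\mathcal B}$ be the law of the entry state. For $s\in\mathcal B$, $w(s)=0$ and $R(s)$ is the point mass at $s$. Put
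$$w_*=1+Pw(s^*),\qquad\beta=\frac{PR(s^*)-R(s^*)}{w_*},\qquad\zeta(s)=R(s)-w(s)\beta.$$
Let $\mathbf H$ be the matrix with rows $Q\zeta(s)$, $s\in\mathcal B$. Let $\mathcal E\subset\mathbb R^{\mathcal B}$ consist of the vectors that sum to zero over each cluster. The vector $\beta$ and the rows of $\mathbf H$ lie in $\mathcal E$.

**Condition 2 (local stability).** All eigenvalues of $z\mapsto z\mathbf H$ on $\mathcal E$ have negative real part.

The equation $\dot z=z\mathbf H$ describes the fluid dynamics near $x^*$ when $\mathcal A$ has priority over $s^*$.

### C. Regular loads of a server farm

**Definition 1.** The load $\lambda$ is *regular* if there are a price $p$ and a cluster $i^*$ such that the functions $\varphi_i(n)=\varepsilon_i(n)-p\mu_i(n)$ satisfy the following. For $i\ne i^*$, $\varphi_i$ has a unique minimizer $v_i$. The minimizers of $\varphi_{i^*}$ are exactly two consecutive levels $v_{i^*}$ and $v_{i^*}+1$. With $\bar v_i=v_i+\mathbf 1\{i=i^*\}$,
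$$\sum_iM_i\mu_i(v_i)<\lambda<\sum_iM_i\mu_i(\bar v_i).\tag{6}$$

Suppose each $\mu_i$ is strictly increasing. The unimodality condition of [1], applied to consecutive levels, says that the slopes
$$\frac{\varepsilon_i(n+1)-\varepsilon_i(n)}{\mu_i(n+1)-\mu_i(n)}$$
are non-decreasing in $n$. In other words, power is convex in the service rate. If all slopes in the farm are also distinct, letting $p$ run through them shows that all but finitely many loads below $\sum_iM_i\mu_i(C_i)$ are regular. Definition 1 itself does not require convexity.

**Proposition 1.** Let $\lambda$ be regular. Set $\chi=p+1$ on full states and $\chi=0$ elsewhere. Then Conditions 1 and 2 hold with
$$\mathcal A=\{(i,n):n<v_i\},\qquad s^*=(i^*,v_{i^*}),\qquad\delta(i,n)=\varphi_i(n)-\varphi_i(v_i)\ \text{ on }\mathcal A.$$
The vector $x^*$ puts cluster $i\ne i^*$ at level $v_i$. It divides cluster $i^*$ between levels $v_{i^*}$ and $\bar v_{i^*}$ so that the total service rate is $\lambda$.

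Appendix E contains the proof.

## VI. Gittins Indices on Reduced Costs (GIRC)

Assume Condition 1, and let $m=|\mathcal A|$. An *order* $\sigma$ labels the states $1,\dots,|\mathcal S|$ so that $\mathcal A=[m]$ and $s^*=m+1$. In a farm we also require full states to come last. The *priority policy* of $\sigma$ takes the action
$$a(X)=\min\{s:X_s\ge1\}.$$

Let $(S_n)$ be the chain with kernel $P$, and let $\tau_{\mathcal B}$ be its hitting time of $\mathcal B$. For $s\in\mathcal A$, define
$$\gamma(s)=\sup_{1\le\tau\le\tau_{\mathcal B}}\frac{\delta(s)-\mathbb E_s\delta(S_\tau)}{\mathbb E_s\tau}>0,\tag{7}$$
where $\tau$ ranges over stopping times. This Gittins index is the largest attainable decrease in reduced holding cost per activation.

**Condition 3.** The indices $\gamma(s)$, $s\in\mathcal A$, are distinct.

**Definition 2.** GIRC is the priority policy of an order $\sigma^*$ with $\gamma(1)>\dots>\gamma(m)$.

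The order does not depend on $h$, and each decision requires finding the first nonempty list among $|\mathcal S|$ lists. For a farm at a regular load, (7) becomes
$$\gamma(i,n)=\max_{n<n'\le v_i}\frac{p\,[\mu_i(n')-\mu_i(n)]-[\varepsilon_i(n')-\varepsilon_i(n)]}{n'-n}.\tag{8}$$
For fixed service rates, Condition 3 fails only when the power values lie on one of finitely many hyperplanes.

The price $p$ is the energy per job on the marginal servers. Thus (8) is the *power* saved per vacancy filled, compared with doing the same work on those servers. It accounts for the speed of a server as well as its energy per job.

## VII. Exact Optimality

**Theorem 1.** Assume Conditions 1–3. There are $c,\alpha_0,H>0$ such that the following holds for all $h>H$ and all discount rates $\alpha\in[e^{-ch},\alpha_0]$. At every configuration with $\|X-hx^*\|\le ch$, the action of GIRC is the unique optimal action of the discounted problem.

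The proof is in Appendix C. The average cost also depends on what happens far from the fluid optimum, so we need a weak form of global attraction.

**Definition 3.** A family $\phi=(\phi_h)$ of stationary policies is *$\sigma$-attracted* if:

- for some $\eta_1>0$, it agrees with the priority policy of $\sigma$ whenever $\|X-hx^*\|\le\eta_1h$;
- for each $\eta'>0$, the mean time to reach $\{\|X-hx^*\|\le\eta'h\}$ is at most $e^{o(h)}$, uniformly in the initial configuration.

For an order $\sigma$ and $k\in[m]$, let $w_k(s)$ be the mean number of steps that the chain $P$ needs to leave $[k]$. The function $w_k$ vanishes outside $[k]$ and is at least one on $[k]$. Hence there are unique coefficients $d_k$ with $\delta=\sum_kd_kw_k$. Put $\rho_k=x^*Qw_k/\lambda$, which is less than one by Lemma 1, and define
$$\Theta(\sigma)=\sum_{k=1}^m\frac{d_k}{2\lambda(1-\rho_k)}\sum_{s\ne u}\big(x^*_sq(s,u)+y^*_sP(s,u)\big)\big(w_k(u)-w_k(s)\big)^2.\tag{9}$$
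Let $\mathfrak D^\phi$ be the upper long-run expected fraction of decisions at which $\phi$ differs from GIRC.

**Theorem 2.** Assume Conditions 1 and 2. The following hold for all initial configurations.

(a) If $\phi$ is $\sigma$-attracted, then $\mathfrak J^\phi=h\mathfrak J_0+\Theta(\sigma)+o(1)$.

(b) Suppose that Condition 3 holds and $\phi$ is $\sigma^*$-attracted. There are $c,H>0$ such that, for all $h>H$ and every policy $\phi'$,
$$\mathfrak J^{\phi'}\ge\mathfrak J^\phi+c\,\mathfrak D^{\phi'}-e^{-ch}.$$

The proof is in Appendix D. Under the hypotheses of (b), the optimal cost is $h\mathfrak J_0+\Theta(\sigma^*)+o(1)$. Every optimal policy follows GIRC at all but an exponentially small fraction of its decisions.

For farms, attraction can be proved.

**Proposition 2.** At a regular load, the priority policy of every order $\sigma$ is $\sigma$-attracted.

**Theorem 3.** Consider a farm as in Section III-B at a regular load, with distinct indices (8). There are $c,H>0$ such that the following hold for $h>H$.

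(a) No admissible policy exceeds the energy efficiency of GIRC by more than $e^{-ch}$.

(b) Every optimal stationary policy takes the action of GIRC at each configuration with $\|X-hx^*\|\le ch$ in which no server of any cluster $i$ holds more than $\bar v_i$ jobs.

(c) As $h\to\infty$, the priority policy of an order $\sigma$ has energy efficiency
$$\frac{\lambda h}{h\mathfrak J_0+\Theta(\sigma)+o(1)},\qquad\Theta(\sigma)=\sum_{i:\,v_i\ge1}\delta(i,v_i-1)\Big(\frac{r_i^-+r_i}{1-r_i^--r_i}-\frac{r_i^-}{1-r_i^-}\Big).$$
Here $r_i=x^*_{(i,v_i)}\mu_i(v_i)/\lambda$, and $r_i^-$ is the sum of $r_j$ over the clusters $j$ for which $(j,v_j-1)$ precedes $(i,v_i-1)$.

Proposition 2 is proved in Appendix E, and Theorem 3 in Appendix F.

## VIII. Numerical Example

Take $\lambda=6$ and three clusters with $M_i=C_i=1$ and no idle power.

| Cluster | $\mu_i(1)$ | $\varepsilon_i(1)$ | Energy per job | Index (8) |
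|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 2 |
| 2 | 4 | 8 | 2 | 4 |
| 3 | 4 | 12 | 3 | marginal |

The load is regular with $p=3$, and $\mathfrak J_0=12$. The unimodality condition of [1] is vacuous when $C_i=1$. By the closed-form index in [1, Section V-C], MPMP ranks these servers by energy per job, in the order $1,2,3$. This is also the Whittle order. GIRC uses the order $2,1,3$.

With $r_1=1/6$ and $r_2=2/3$, Theorem 3(c) gives
$$\Theta_{\rm GIRC}=4\cdot2+2\cdot3=14,\qquad\Theta_{\rm MPMP}=2\cdot\tfrac15+4\cdot\tfrac{24}5=\tfrac{98}5.$$
The optimal energy efficiency and that of MPMP are therefore, respectively,
$$\frac12-\frac{7}{12h}+o(1/h)\qquad\text{and}\qquad\frac12-\frac{49}{60h}+o(1/h).$$

So the exponential probability bound in [1] does not carry over to energy efficiency. By Theorem 3(b), an optimal dispatcher near equilibrium passes over idle servers of cluster 1 in favor of idle servers that use twice as much energy per job.

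The ratio $\Theta_{\rm MPMP}/\Theta_{\rm GIRC}$ can be arbitrarily large. Give cluster 2 speed $k>2$ and power $2k$. As $\lambda\downarrow k+1$, the ratio tends to $k/2$.

## IX. Conclusions

We have identified the optimal actions near equilibrium for large restless bandits with one activation at a time, assuming non-degeneracy, local stability and distinct indices. The relaxation fixes the prices, and the Gittins indices of the reduced costs fix the priorities. For single-class farms with exponential job sizes, regular load and distinct indices, this gives an explicit policy whose energy efficiency is exponentially close to optimal.

The farm results do not cover several job classes, other job-size distributions, or non-regular loads. The last case includes overload, and loads at which the marginal servers skip levels, as happens with strictly concave power curves. We have not estimated the threshold $H$.

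## Appendix A: Preliminary Lemmas

Conditions 1 and 2 are assumed in Appendices A–D. The letters $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $h$ or $\alpha$, and $h$ is always taken sufficiently large.

Fix an order $\sigma$, and write
$$\mathcal LG(X)=\mathcal L^{a(X)}G(X),\qquad\mathcal C^bG=X\delta+\lambda h\kappa(b)+\mathcal L^bG.$$
Let $|\nabla G|(X)$ be the maximum of $|\Delta_{su}G(X)|$ over all moves with $X_s\ge1$. Put $W_k=Xw_k$, $W_0=0$ and $W=W_m=Xw$. Note that $W_k=0$ if $a(X)>k$, and $W_k\ge1$ otherwise.

**Lemma 1.**

(a) We have $P\zeta-\zeta=\beta$ on $[m+1]$, $\;x^*Q\zeta=-\lambda\beta$, and $0\le\rho_k\le\rho_m<1$.

(b) Let $D_{\mathcal B}$ be a function on $\mathcal B$ and $\varphi$ a function on $[m+1]$. There is exactly one pair consisting of an extension $D$ of $D_{\mathcal B}$ to $\mathcal S$ and a constant $\nu'$ such that $PD-D=\nu'+\varphi$ on $[m+1]$. It satisfies $\|D-\zeta D_{\mathcal B}\|\le K\|\varphi\|$.

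(c) Under Condition 3, the order $\sigma^*$ has $d_k=\gamma(k)-\gamma(k+1)>0$, where $\gamma(m+1)=0$.

*Proof.* (a) On $\mathcal A$ we have $PR=R$ and $Pw-w=-1$. At $s^*$ we have $P\zeta-\zeta=w_*\beta-(w_*-1)\beta$. This proves the first identity. Multiplying the balance equation in (3) by $\zeta$ gives the second. Multiplying it by $w$ gives $\lambda\rho_m=\lambda-y^*_{s^*}w_*<\lambda$. Finally, $0\le w_k\le w$, and both functions vanish on the support of $x^*$. Hence $0\le\rho_k\le\rho_m$.

(b) There are $m+1$ linear equations in $m+1$ unknowns. If $D_{\mathcal B}=0$ and $\varphi=0$, the equations on $\mathcal A$ give $D=-\nu'w$. The equation at $s^*$ then gives $\nu'w_*=0$. So the system is invertible. By (a), its solution for $\varphi=0$ is $D=\zeta D_{\mathcal B}$.

(c) For $t\ge0$, let
$$V_t(s)=\sup_{0\le\tau\le\tau_{\mathcal B}}\mathbb E_s[\delta(s)-\delta(S_\tau)-t\tau].$$
It is optimal to stop on entering $\{V_t=0\}$. Also, $V_t(s)>0$ exactly when $s\in\mathcal A$ and $\gamma(s)>t$. For $\gamma(k+1)<t<\gamma(k)$, it is therefore optimal to stop on leaving $[k]$, so $\partial_tV_t=-w_k$. The function $V_t$ is continuous in $t$, with $V_0=\delta$ and $V_{\gamma(1)}=0$. Integrating over $t$ proves the claim. ∎

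Let $Z=(X-hx^*)\zeta\in\mathcal E$. By Condition 2, $\mathcal E$ has a Euclidean norm with $\langle z,z\mathbf H\rangle\le-c|z|^2$. Define
$$\Lambda=(|Z|^2+W^2)/h.$$
The restriction of $X-hx^*$ to $\mathcal B$ is $Z+O(W)$, and $W$ is comparable to the number of processes in $\mathcal A$. Thus
$$c\|X-hx^*\|^2\le h\Lambda\le K\|X-hx^*\|^2,\qquad|\nabla\Lambda|\le K(1+\|X-hx^*\|)/h.\tag{10}$$

**Lemma 2.** There are $c_0,c_1>0$ such that, for every configuration and action,
$$\mathcal C^b(-c_0\Lambda)\ge c\Lambda-K,\tag{11}$$
and, whenever $\|X-hx^*\|\le ch$,
$$\mathcal L\Lambda\le K-c(\Lambda+W),\qquad\mathcal Le^{c_1\Lambda}\le K-cW.\tag{12}$$

*Proof.* Under an action $b\le m+1$, Lemma 1(a) shows that $Z$ has drift $(X-hx^*)Q\zeta=Z\mathbf H+O(W)$. Any other action changes this drift by $O(h)=O(h\kappa(b))$. Jumps are bounded and occur at total rate $O(h)$. Hence
$$\mathcal L^b|Z|^2/h\le K-c|Z|^2/h+K(|Z|/h)(W+h\kappa(b)).$$
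We also have $|Z|,W\le Kh$, $\;\mathcal L^bW^2/h\le K(1+W)$, and $X\delta\ge cW$. These bounds give (11) for small $c_0$.

If $W>0$, then $a(X)\le m$, and the drift of $W$ under $\mathcal L$ is $-\lambda h(1-\rho_m)+O(\|X-hx^*\|)$. So $\mathcal LW^2/h\le K-cW$ near $hx^*$. In a small enough neighborhood this absorbs the term $K|Z|W/h$, which proves the first part of (12).

By Taylor's formula and (10),
$$\mathcal Le^{c_1\Lambda}\le c_1e^{c_1\Lambda}\big(\mathcal L\Lambda+Kc_1(1+\Lambda)\big).$$
For small $c_1$, the right-hand side is at most $c_1e^{c_1\Lambda}(K-c\Lambda-cW)$. Since $e^{c_1\Lambda}(K-c\Lambda)$ is bounded above, the second part follows. ∎

**Lemma 3.** There are functions $F_0$ and $\mathrm{err}$ of the configuration such that, for every action $b\le m+1$,
$$\mathcal C^bF_0=\Theta(\sigma)+\mathrm{err}+\sum_{k<b}d_kW_k\frac{1+Pw_k(b)}{1-\rho_k}.\tag{13}$$
They satisfy $|F_0|\le Kh$ and
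$$|\mathrm{err}|\le K(1+W)\frac{\|X-hx^*\|}h,\qquad|\nabla F_0|+|\nabla\mathrm{err}|\le K\frac{1+\|X-hx^*\|}h.$$

*Proof.* Put
$$\Omega(s,u)=\sum_k\frac{d_k(w_k(u)-w_k(s))^2}{2(1-\rho_k)},\quad\Omega^Q(s)=\sum_{u\ne s}q(s,u)\Omega(s,u),\quad\Omega^P(s)=\sum_uP(s,u)\Omega(s,u).$$
By Lemma 1(b), choose $\ell$ and $\nu'$ with $\Omega^P+P\ell-\ell=\nu'$ on $[m+1]$. Define
$$F_0=\frac1{\lambda h}\Big(X\ell+\sum_k\frac{d_kW_k^2}{2(1-\rho_k)}\Big),\qquad\mathrm{err}=\frac{X-hx^*}{\lambda h}\Big(\Omega^Q+Q\ell+\sum_k\frac{d_kW_k\,Qw_k}{1-\rho_k}\Big).$$
Expanding the squares and using $X\delta=\sum_kd_kW_k$ gives
$$\mathcal C^bF_0=\sum_kd_kW_k\frac{1+(Pw_k-w_k)(b)}{1-\rho_k}+\nu'+\frac{x^*(\Omega^Q+Q\ell)}\lambda+\mathrm{err}.$$
The numerator in the sum is zero for $b\le k$, and equals $1+Pw_k(b)$ for $b>k$. The balance equation gives $x^*Q\ell=y^*\Omega^P-\lambda\nu'$, so the constant term is (9). The bounds follow from the definitions. ∎

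## Appendix B: The Bellman Inequality near the Fluid Optimum

In Appendices B and C, Condition 3 holds and $\sigma=\sigma^*$. Lemmas 2–7 use only two properties of the reduced costs: Condition 1(b), and the representation $\delta=\sum_kd_kw_k$ with $d_k>0$. Their constants are uniform when the $d_k$ and the nonzero values of $\kappa$ range over a compact subset of $(0,\infty)$.

Let $\eta>0$ be small. In this appendix $c$ and $K$ do not depend on $\eta$, although the lower bound on $h$ does. Put
$$\mathcal G_j=\{\Lambda\le j\eta^2h\},\qquad\omega=1+e^{c_1(\Lambda-3\eta^2h)},\qquad\alpha_h=e^{-c_1\eta^2h/2}.$$
On $\mathcal G_6$ we have $\|X-hx^*\|\le K\eta h$, $\;W\le K\eta h$, and $X_s\ge hx^*_s/2$. In particular $a(X)\le m+1$ there. By (10) and (12),
$$|\nabla\omega|\le K\eta\omega,\qquad\mathcal L\omega\le1/h\qquad\text{on }\mathcal G_6.\tag{14}$$
Any fixed number of moves from $\mathcal G_j$ stays in $\mathcal G_{j+1}$. Also, $\omega\le2$ on $\mathcal G_3$, and $\omega\ge\alpha_h^{-2}$ outside $\mathcal G_4$.

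Call a function *tame* if its absolute value is at most $h^K/\alpha_h$. Outside $\mathcal G_4$, a tame function is bounded by $\omega/h$. If $G$ is tame, so are $|\nabla G|$ and $\mathcal L^bG$.

**Lemma 4.** Let $G$ be tame and $B\ge\eta$. Suppose that $|\nabla G|\le B\omega$ and $|\nabla\mathcal LG|\le B\omega$ on $\mathcal G_4$. Then, for every configuration and every action $b\le m+1$,
$$|\mathcal L^bG-\mathcal LG|\le KB\omega W_{b-1}.$$

*Proof.* Put $E_b=\mathcal L^bG-\mathcal LG$ on $\{X_b\ge1\}$. It vanishes where $W_{b-1}=0$, which settles $b=1$. We use induction on $b$. By tameness, the conclusion and the bound $|\nabla G|\le B\omega$ both hold outside $\mathcal G_4$.

Fix $X\in\mathcal G_4$ with $X_b\ge1$ and $a=a(X)<b$. Let $\hat X$ be $X$ with one process removed from each of the states $a$ and $b$. Define
$$N=\sum_{s\ne u}\hat X_s\,q(s,u)\Delta_{su},\qquad P_a=\mathrm{Id}+T_a,\qquad P_b=\mathrm{Id}+T_b,$$
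with the coefficients of $N$ held fixed. These are combinations of translations, so they commute. The natural jumps of the two removed processes contribute $O(B\omega)$ to $\mathcal LG$. Therefore
$$\mathcal LG(X^{bu})=(N+\lambda hT_a)G(X^{bu})-E_a(X^{bu})+O(B\omega),$$
$$\mathcal LG(X^{au})=(N+\lambda hT_b)G(X^{au})-E_b(X^{au})+O(B\omega).$$

Average these identities with weights $P(b,u)$ and $P(a,u)$, respectively, and subtract. The left-hand side is $O(B\omega)$ by hypothesis. On the right, use $P_bT_a-P_aT_b=P_a-P_b$. We also have $\lambda h(P_b-P_a)G=E_b-E_a$ at $X$ and at all its $N$-neighbors, and $E_a(X)=0$. Multiplying by $\lambda h$ and writing $\mathcal L'=N+\lambda hT_a$, we obtain
$$\mathcal L'E_b(X)=NE_a(X)+\lambda hP_bE_a(X)+O(hB\omega).\tag{15}$$

Since $W_{a-1}(X)=0$, we have $W_{a-1}\le K$ at each neighbor of $X$. The induction hypothesis bounds $|E_a|$ there by $KB\omega$. Hence (15) gives $|\mathcal L'E_b(X)|\le KhB\omega$.

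On the other hand, $\mathcal L'W_{b-1}(X)=-\lambda h(1-\rho_{b-1})+O(\eta h)$. By (14), $\mathcal L'\omega(X)\le K\eta\omega$. The cross term in the product rule for $\mathcal L'(\omega W_{b-1})$ is $O(\eta h\omega)$. For small $\eta$, it follows that
$$\mathcal L'(\omega W_{b-1})(X)\le-ch\omega.$$

For a large constant $K'$, both functions $\pm E_b-K'B\omega W_{b-1}$ thus have strictly positive $\mathcal L'$-drift at $X$. The jumps of $\mathcal L'$ stay in $\{X_b\ge1\}$, so $X$ maximizes neither function on this finite set. At all other points of the set, either $W_{b-1}=0$ or the point lies outside $\mathcal G_4$, and both functions are non-positive. They are therefore non-positive everywhere. ∎

For $\alpha\in[\alpha_h,\eta]$, let $F$ be the discounted reduced cost of GIRC. It satisfies
$$\alpha F=\mathcal C^{a(X)}F,\qquad0\le F\le Kh/\alpha.$$
Thus $F$ is tame, and $\mathcal LF=\alpha F-X\delta$ on $\mathcal G_6$.

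**Lemma 5.** For small $\eta$, $|\nabla F|\le K\eta^{1/3}\omega$ everywhere.

*Proof.* Put $B=1+\max_X|\nabla F|/\omega$ and $E_b=\mathcal L^bF-\mathcal LF$. Lemma 4 gives
$$|E_b|\le KB\omega W_{b-1},\qquad b\le m+1.\tag{16}$$
Choose a reference state with positive $x^*$-mass in each cluster, using $s^*$ in its own cluster. Let $o=o(u)$ be the reference state in the cluster of $u$. Define $D_u=\Delta_{ou}F$, with $D_u=0$ if $X_o=0$. We regard $D(X)=(D_u(X))_u$ as a function on $\mathcal S$.

*Step 1: an equation for $D$.* Let $X\in\mathcal G_5$ and $a=a(X)$. Subtract the equation for $F$ at $X$ from the one at $X^{ou}$. The latter configuration has one more process at $u$ and one fewer at $o$. Moreover,
$$\Delta_{uu'}F(X^{ou})=D_{u'}-D_u,\qquad\Delta_{ou'}F(X^{ou})=D_{u'}+\Delta_{ou'}D_u.$$
It follows that
$$\mathcal LD_u+(QD)_u-(QD)_o=\alpha D_u-\delta(u)+E_a(X^{ou})+\sum_{u'\ne o}q(o,u')\Delta_{ou'}D_u.\tag{17}$$
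Since $W_{a-1}(X^{ou})\le K$, (16) shows that $|\mathcal LD_u|\le KB\omega$ on $\mathcal G_5$.

*Step 2: smoothing.* We can now apply Lemma 4 to $D_u$, with $b=s^*$. It gives $|\mathcal L^{s^*}D_u|\le K\eta hB\omega$ on $\mathcal G_5$. Consider the random-walk generator
$$\bar{\mathcal L}=\sum_{s\ne s'}x^*_sq(s,s')\Delta_{ss'}+\lambda T_{s^*}.$$
The rates of $h\bar{\mathcal L}$ and $\mathcal L^{s^*}$ differ by $O(\eta h)$. Hence $|\bar{\mathcal L}D_u|\le K\eta B\omega$ on $\mathcal G_5$.

Choose a constant $c'>0$ so that $\Pi=\mathrm{Id}+c'\bar{\mathcal L}$ is a Markov kernel with holding probability at least $1/2$. Let $n=\lceil\eta^{-2/3}\rceil$. In $n+1$ steps from $X\in\mathcal G_4$, the walk stays in $\mathcal G_5$, and $\omega$ changes by a bounded factor. So $|\Pi^nD_u-D_u|\le Kn\eta B\omega(X)$ at $X$ and at its $\bar{\mathcal L}$-neighbors.

Fix a move $s\to s'$ with positive rate under $\bar{\mathcal L}$. Condition on those steps of the walk that are neither holds nor this move. If $n'$ steps remain, the number of moves $s\to s'$ is binomial with $n'$ trials and a fixed parameter in $(0,1)$. Its total variation distance from its unit shift is at most $K/\sqrt{1+n'}$. This has mean at most $K/\sqrt n$. Therefore $|\Delta_{ss'}\Pi^nD_u(X)|\le KB\omega/\sqrt n$.

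Combining the two estimates gives, for every move of $\bar{\mathcal L}$,
$$|\Delta_{ss'}D_u|\le K\eta^{1/3}B\omega\qquad\text{on }\mathcal G_4.\tag{18}$$

*Step 3: the coordinates in $\mathcal A$.* Let $X\in\mathcal G_4$ and $u\in\mathcal A$. Applying (16) at $X^{ou}$ with $b=u$ and with $b=s^*$ gives
$$|T_uF(X^{ou})-T_{s^*}F(X^{ou})|\le K\eta B\omega.$$
The first term equals $(PD-D)_u$. The second equals $(PD-D)_{s^*}+T_{s^*}D_u(X)$. By (18), $PD-D$ is therefore constant on $[m+1]$ up to an error $O(\eta^{1/3}B\omega)$. Lemma 1(b) gives
$$D=\zeta D_{\mathcal B}+O(\eta^{1/3}B\omega)\qquad\text{on }\mathcal G_4.\tag{19}$$

*Step 4: the coordinates in $\mathcal B$.* Let $\mathcal E^*$ be the space of functions on $\mathcal B$ that vanish at the reference states. It contains $D_{\mathcal B}$ and is dual to $\mathcal E$. The adjoint of $z\mapsto z\mathbf H$ is given by
$$(\mathbf H^*D_{\mathcal B})_u=(\mathbf HD_{\mathcal B})_u-(\mathbf HD_{\mathcal B})_{o(u)}.$$
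By Condition 2, $\mathcal E^*$ has a Euclidean norm with $\langle z,\mathbf H^*z\rangle\le-c|z|^2$.

For $u\in\mathcal B$, both $\delta(u)$ and $E_a(X^{ou})$ vanish. Using $\alpha\le\eta$ and (17)–(19), we obtain
$$\mathcal LD_{\mathcal B}=-\mathbf H^*D_{\mathcal B}+O(\eta^{1/3}B\omega)\qquad\text{on }\mathcal G_4.$$

Let $B'$ be the maximum of $|D_{\mathcal B}|/\omega$, attained at $X$. If $X\notin\mathcal G_4$, then $B'\le1/h$. Otherwise, assuming $B'>0$, let $z$ be the unit vector in the direction of $D_{\mathcal B}(X)$. The function $\langle z,D_{\mathcal B}\rangle-B'\omega$ has a maximum at $X$. By (14),
$$B'/h\ge\langle z,\mathcal LD_{\mathcal B}(X)\rangle\ge(cB'-K\eta^{1/3}B)\,\omega(X).$$
In either case, $B'\le K\eta^{1/3}B$.

Now (19) and tameness give $|D_u|\le K\eta^{1/3}B\omega$ everywhere, for every $u$. Since $\Delta_{su}F(X)=(D_u-D_s)(X^{so})$, we conclude that $B-1\le K\eta^{1/3}B$. For small $\eta$, this proves the lemma. ∎

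**Lemma 6.** For small $\eta$, every $X\in\mathcal G_3$ and every action $b$,
$$\mathcal C^bF-\alpha F\ge c\,\mathbf 1\{b\ne a(X)\}.\tag{20}$$

*Proof.* The left-hand side is zero for $b=a(X)$. For $b>m+1$, Lemma 5 bounds it below by $\lambda h(\kappa(b)-K\eta^{1/3})$.

For the remaining actions, put $G=F-F_0$. By (13), $\mathcal LG=\alpha F-\Theta(\sigma^*)-\mathrm{err}$ on $\mathcal G_5$. Lemmas 3 and 5 allow us to apply Lemma 4 to $G$ with $B=K\eta^{1/3}$. Using (13) again, together with $d_k>0$ and $\omega\le2$, we obtain
$$\mathcal L^bF-\mathcal LF\ge(d_{b-1}-K\eta^{1/3})W_{b-1},\qquad a(X)<b\le m+1.$$
Here $W_{b-1}\ge1$, so (20) follows. ∎

## Appendix C: Proof of Theorem 1

Fix $\eta$ as in Appendix B. Constants may now depend on it. Fix a configuration $X^\circ$ with $\|X^\circ-hx^*\|\le|\mathcal S|$. A competing policy may leave $\mathcal G_3$, so we first extend (20) to all configurations.

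**Lemma 7.** There are $\alpha_0,c_2,c_3>0$ with the following property. For each $\alpha\in[\alpha_h,\alpha_0]$, there is a function $\tilde F$ such that, for all configurations and actions,
$$\mathcal C^b\tilde F-\alpha\tilde F\ge c\,\mathbf 1\{b\ne a(X)\}-e^{-c_3h}.\tag{21}$$
Moreover, $|\tilde F-F(X^\circ)|\le Kh$ everywhere, and $|\tilde F-F|\le e^{-c_3h}$ on $\{\Lambda\le c_2h\}$.

*Proof.* We begin with bounds on $F$. By (12), suitable constants make $U=K'/\alpha+K''e^{c_1\Lambda}$ satisfy $\alpha U-\mathcal LU\ge X\delta$ on $\mathcal G_4$. Outside $\mathcal G_4$ we have $U\ge F$. Considering a maximum of $F-U$ shows that $F\le U$ everywhere. Hence $\alpha F(X^\circ)\le K$.

Let $X^1$ minimize $F+c_0\Lambda/2+\omega$. Comparison with $X^\circ$ shows that $X^1\in\mathcal G_4$ and $\alpha F(X^1)\le K$. The drift at a minimum is non-negative, so (12) and (14) give $0\le K-c\Lambda(X^1)$. Thus $\|X^1-X^\circ\|\le K\sqrt h$.

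Any configuration $X$ can be joined to $X^\circ$ by $\|X-X^\circ\|/2$ moves that change each coordinate monotonically. If $\|X-hx^*\|\le ch$, this path stays in $\mathcal G_3$. Lemma 5 then gives $|F(X)-F(X^\circ)|\le K\|X-X^\circ\|$.

Put $\Phi=F-F(X^\circ)+c_0\Lambda$ and $\theta=c_0\eta^2/4$. The choice of $X^1$ gives $\Phi\ge c_0\Lambda/2-K\sqrt h$ on $\mathcal G_3$. Therefore, for a small $c_2\in(0,\eta^2)$,
$$\Phi\ge\tfrac32\theta h\ \text{ on }\mathcal G_3\setminus\mathcal G_1,\qquad\Phi\le\tfrac12\theta h\ \text{ on }\{\Lambda\le c_2h\}.\tag{22}$$

For a small $\xi\in(0,1)$, let $\psi(t)=-\xi^{-1}\log(e^{-\xi t}+e^{-\xi\theta h})$. This is a smoothed minimum of $t$ and $\theta h$. Define
$$\tilde F=F(X^\circ)-c_0\Lambda+\begin{cases}\psi(\Phi)&\text{on }\mathcal G_3,\\ \theta h&\text{elsewhere.}\end{cases}$$
The last two assertions of the lemma follow from the bounds on $\Phi$.

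If $X\notin\mathcal G_2$, then by (22) the last term of $\tilde F$ is $\theta h+O(e^{-\xi\theta h/2}/\xi)$ at $X$ and its neighbors. By (11), the left-hand side of (21) is at least $c\Lambda-K-\alpha\theta h$. This exceeds one when $\alpha_0$ is small.

If $X\in\mathcal G_2$, abbreviate $\psi'(\Phi(X))\in(0,1)$ to $\psi'$. We have $|\psi''(t)|\le\xi(1-\psi'(t))$, and $1-\psi'(t)$ changes by a bounded factor over a jump of $\Phi$. Hence
$$\mathcal L^b\psi(\Phi)\ge\psi'\mathcal L^b\Phi-K\xi h(1-\psi'),$$
with $K$ independent of $\xi$. Also, $\psi(\Phi)\le\psi'\Phi+(1-\psi')\theta h$. Combining these inequalities with (11) and (20) gives
$$\mathcal C^b\tilde F-\alpha\tilde F\ge c\psi'\mathbf 1\{b\ne a(X)\}+(1-\psi')\big(c\Lambda-K-K\xi h-\alpha\theta h\big).$$
Choose $\xi$ and $\alpha_0$ so that the last bracket exceeds one when $\Lambda>c_2h$. When $\Lambda\le c_2h$, the bracket is at least $-Kh$, and (22) gives $1-\psi'\le e^{-\xi\theta h/2}$. This proves (21). ∎

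*Proof of Theorem 1.* We first adapt the reduced costs to discounting. By Condition 2, there is $\hat f\in\mathcal E^*$ of size $O(\alpha)$ with
$$(\mathbf H^*\hat f-\alpha\hat f)_u=\alpha\big(f(u)-f(o(u))\big),\qquad u\in\mathcal B.$$
Set $f_\alpha=f+\zeta\hat f$ and $\nu_\alpha=\nu+\beta\hat f$. Then $\varepsilon+Qf_\alpha-\alpha f_\alpha$ equals a constant $g_{i,\alpha}$ on each $\mathcal B\cap\mathcal S_i$. On $\mathcal S_i$, define
$$\delta_\alpha=\varepsilon+Qf_\alpha-\alpha f_\alpha-g_{i,\alpha},\qquad\kappa_\alpha=\chi+Pf_\alpha-f_\alpha-\nu_\alpha.$$
These functions differ from $\delta$ and $\kappa$ by $O(\alpha)$. The first vanishes on $\mathcal B$, and the second vanishes on $[m+1]$ by Lemma 1(a). For small $\alpha_0$, they therefore have the two properties listed at the start of Appendix B, uniformly in $\alpha$.

Adding $(\mathcal L^b-\alpha)(Xf_\alpha)$ to the cost rate changes every policy's discounted cost by $-X(0)f_\alpha$. As in (5), it is thus equivalent to minimize the discounted integral of $X\delta_\alpha+\lambda h\kappa_\alpha(b)$. Use these reduced costs in $\mathcal C^b$, $F$ and $\tilde F$, and let $V$ be the optimal value.

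Dynkin's formula and (21) give
$$\tilde F-e^{-c_3h}/\alpha\le V\le F.$$
If $\alpha\ge\max(\alpha_h,e^{-c_3h/2})$, then $|V-F|\le2e^{-c_3h/2}$ on $\{\Lambda\le c_2h\}$. By (20), for $\Lambda(X)\le c_2h/2$ and $b\ne a(X)$,
$$\mathcal C^bV-\mathcal C^{a(X)}V\ge c-Khe^{-c_3h/2}>0.$$
So $a(X)$ is the unique minimizer in the optimality equation $\alpha V=\min_b\mathcal C^bV$. By (10), this proves the theorem. ∎

## Appendix D: Proof of Theorem 2

Let $\phi$ be $\sigma$-attracted, and let $\pi$ be any of its stationary distributions. We claim that, for each small $t>0$, there is $c(t)>0$ with
$$\pi(\Lambda>th)\le e^{-c(t)h}.\tag{23}$$
By (12) and Dynkin's formula, the mean passage time from $\{\Lambda\le th/2\}$ to $\{\Lambda>th\}$ is at least $ce^{c_1th}$. The mean time to return is at most $e^{o(h)}$. In any recurrent class that meets $\{\Lambda>th\}$, cut the trajectory at these alternating passage times. The ergodic theorem then gives (23).

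(a) The stationary mean of the drift of $\Lambda$ is zero, and this drift is $O(h)$ everywhere. So (12) and (23) give $\mathbb E_\pi W\le K$.

The mean reduced cost equals $\mathbb E_\pi\,\mathcal C^{\phi(X)}F_0$. On $\{\Lambda\le th\}$, Lemma 3 shows that the integrand is $\Theta(\sigma)+O(\sqrt t\,(1+W))$. Elsewhere it is $O(h)$. Let $h\to\infty$ and then $t\downarrow0$, and apply (5).

(b) Apply Lemma 7 to the original reduced costs with $\alpha=\alpha_h$, and put $\Theta_h=\alpha F(X^\circ)$. Then $|\alpha\tilde F-\Theta_h|\le Kh\alpha_h$. By (5), (21) and Dynkin's formula, every policy satisfies
$$\mathfrak J^{\phi'}-h\mathfrak J_0\ge\Theta_h+c\,\mathfrak D^{\phi'}-e^{-ch}.$$

For small fixed $t$, on $\{\Lambda\le th\}$ we have
$$\mathcal C^{\phi(X)}\tilde F=\alpha F+O(he^{-c_3h})=\Theta_h+O(e^{-ch}).$$
Elsewhere this expression is $O(h^2)$. Taking stationary expectations and using (23) gives $\mathfrak J^\phi-h\mathfrak J_0\le\Theta_h+e^{-ch}$. Combining the two bounds and decreasing $c$ completes the proof. ∎

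## Appendix E: Proofs of Propositions 1 and 2

Put $\Delta\mu=\mu_{i^*}(\bar v_{i^*})-\mu_{i^*}(v_{i^*})$, which is positive by (6).

*Proof of Proposition 1.* Set $y^*_{(i,n-1)}=x^*_{(i,n)}\mu_i(n)$, with $y^*=0$ on full states. This pair is feasible in (3). Take $\nu=p$, $\;g_i=\varphi_i(v_i)$, and
$$f(i,n)=pn+\sum_{k=v_i+1}^n\frac{\varphi_i(k)-g_i}{\mu_i(k)}.$$
Then $\delta(i,n)=\varphi_i(n)-g_i$ for $n\le v_i$, and $\delta(i,n)=0$ for $n>v_i$. Also,
$$\kappa(i,n)=\begin{cases}0,&n<v_i,\\(\varphi_i(n+1)-g_i)/\mu_i(n+1),&v_i\le n<C_i,\\1,&n=C_i.\end{cases}$$
Complementary slackness holds, so both solutions are optimal. Condition 1 follows from Definition 1.

Here $w(i,n)=(v_i-n)^+$, and $\beta$ is the point mass at $(i^*,\bar v_{i^*})$ minus the point mass at $s^*$. The rows of $\mathbf H$ at levels $n\le\bar v_i$ are $-\mu_i(n)\beta$. The other rows are those of $Q$. Thus, in $\dot z=z\mathbf H$, the coordinates above the levels $\bar v_i$ form an autonomous triangular system with diagonal entries $-\mu_i(n)<0$. The subspace of $\mathcal E$ on which these coordinates vanish is spanned by $\beta$, and $\beta\mathbf H=-\Delta\mu\,\beta$. This proves Condition 2. ∎

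*Proof of Proposition 2.* Let $Y=\sum_{i,n}X_{(i,n)}(n-\bar v_i)^+$. Let $U$ count the servers of cluster $i^*$ that hold more than $v_{i^*}$ jobs. Define
$$\Xi=U-W-hx^*_{(i^*,\bar v_{i^*})},\qquad t=\frac{\Xi}{hx^*_{s^*}}\le1,\qquad\Psi=Y+\frac{\Xi^2}{2hx^*_{s^*}}.$$

An arrival sent to $\mathcal A\cup\{s^*\}$ increases $\Xi$ by one. Any other arrival finds $t=1$ and increases only $Y$, by at most one. Hence arrivals contribute at most $\lambda ht+K$ to $\mathcal L\Psi$.

A departure from above level $\bar v_i$ decreases $Y$ by one. Let $\mu^+\ge cY$ be the total rate of these departures. Every other departure decreases $\Xi$ by one. Their total rate is
$$\sum_{i,n}X_{(i,n)}\mu_i(\min(n,\bar v_i))-\mu'=\lambda h+\Delta\mu\,\Xi+O(W)-\mu'$$
for some $\mu'\in[0,\mu^+]$. Therefore
$$\mathcal L\Psi\le-cht^2-c(1-t^+)Y+K(1+W).$$

The count $W$ increases at rate at most $h\sum_iM_i\mu_i(v_i)$, and decreases at rate $\lambda h$ when positive. By (6), $\mathcal LW^2/h\le K-cW$ everywhere. For a large constant $K'$, we obtain
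$$\mathcal L(\Psi+K'W^2/h)\le K-c\big(ht^2+(1-t^+)Y+W\big).$$
Since $\|X-hx^*\|\le K(Y+W+|\Xi|)$, the right-hand side is at most $-c(\eta')h$ when $\|X-hx^*\|>\eta'h$. The function $\Psi+K'W^2/h$ takes values in $[0,Kh]$. The mean hitting time in Definition 3 is thus bounded in $h$. ∎

## Appendix F: Proof of Theorem 3

Let $\bar W$ be the total number of free slots. Under any admissible policy, it decreases at rate $\lambda h$ when positive. By (6), it increases at rate at least $(\lambda+c)h$ when $\bar W\le ch$. For small $\xi$, the drift of $e^{-\xi\bar W}$ is therefore at most $-ch\mathbf 1\{\bar W=0\}+Khe^{-ch}$. So the rejection rate is exponentially small, uniformly over admissible policies. Since $\mathfrak J^\phi\ge h\mathfrak J_0>0$,
$$\mathfrak L^\phi/\mathfrak E^\phi=\lambda h/\mathfrak J^\phi+O(e^{-ch}).\tag{24}$$

(a) This follows from (24), Theorem 2(b), and Propositions 1 and 2.

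(b) Let $\phi$ be an optimal stationary policy. The empty configuration is reachable from every configuration, so $\phi$ has a unique stationary distribution $\pi$. By (24) and Theorem 2, its mean reduced cost is bounded, and for some $c_4>0$,
$$\pi\{X:\phi(X)\ne a(X)\}\le e^{-c_4h}.\tag{25}$$
Taking expectations in (11) gives $\mathbb E_\pi\Lambda\le K$. Hence some $X^0$ satisfies $\|X^0-hx^*\|\le K\sqrt h$ and $\pi(X^0)\ge h^{-K}$.

Let $X$ have no server above its level $\bar v_i$, and suppose $\|X-hx^*\|\le\eta'h$ for a small $\eta'$. Under GIRC, there is a path from $X^0$ to $X$ in three stages.

1. Remove all jobs above the levels $\bar v_i$, using $O(\sqrt h)$ departures.
2. Use at most $K\eta'h$ arrivals to fill all servers up to the levels $v_i$, and to put at least as many servers in state $(i^*,\bar v_{i^*})$ as $X$ has.
3. Reach $X$ by at most $K\eta'h$ departures, treating the levels from top to bottom.

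If $\phi$ has a transition from $X'$ to $X''$ of rate $r$, the balance equations give $\pi(X'')\ge\pi(X')\,r/(Kh)$. The product of the factors $r/(Kh)$ is at least $e^{-o(h)}$ in stage 1 and at least $e^{-K\eta'h}$ in stage 2. In stage 3, a batch of $k$ departures from one level has rates at least $ck,c(k-1),\dots,c$. It contributes at least
$$k!\,(c/h)^k\ge e^{-K\eta'\log(1/\eta')h}.$$

Suppose that $\phi$ differs from GIRC somewhere on this path, possibly at $X$ itself. Each factor is at most one, so the first such configuration has probability at least $e^{-K\eta'\log(1/\eta')h-o(h)}$. For small $\eta'$, this contradicts (25).

(c) Apply (24), Theorem 2(a) and Proposition 2. In (9), only moves between $(i,v_i)$ and $(i,v_i-1)$ contribute, and $w_k(i,v_i-1)=\mathbf 1\{(i,v_i-1)\in[k]\}$. Hence
$$\rho_k=\sum_{i:\,(i,v_i-1)\in[k]}r_i,\qquad\Theta(\sigma)=\sum_k\frac{d_k\rho_k}{1-\rho_k}.$$
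If $k$ is the label of $(i,v_i-1)$, then $\sum_{k'\ge k}d_{k'}=\delta(i,v_i-1)$. Summation by parts gives the stated formula. ∎
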